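# On Suboptimal Linear Model Predictive Control Below the Iteration Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-distributed model predictive control (MPC) improves the previous input plan by a few optimizer iterations per sample. When the plan is not shifted, existing guarantees need an optimizer that is fast relative to the plant or weakly coupled to it. We study input-constrained linear-quadratic MPC without either condition. For Schur stable plants and all sufficiently long horizons, every schedule of projected gradient iterations below a *ceiling* gives a global bound that decays exponentially in the number of iterations spent. For the same plants and long horizons, two updates need neither a floor nor a ceiling: one contractive gradient step at the previous state, and one proximal step at the current state. The latter also stabilizes any stabilizable plant semiglobally, provided the origin is interior to the input set. Among linear updates defined by a rational function of the Hessian and a measurement delay, no other one stabilizes all stable plants with given Hessian bounds. Finally, when the horizon equals the remaining control time, we bound the incurred suboptimality of the proximal update with constants independent of the plant.

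## I. Introduction

When the optimization problem of MPC cannot be solved within one sampling period, a common remedy is to keep a running estimate of the solution and update it a few times per sample. Karapetyan, Balta, Iannelli and Lygeros [1] analyze this scheme for input-constrained linear-quadratic problems. They allow a time-varying number $\ell_k$ of projected gradient iterations and a diminishing horizon, and they bound the additional closed-loop cost. Their results require $\ell_k>\ell^\star$ at every sample, for a threshold $\ell^\star$ that depends on the plant. We ask which schedules are safe below this threshold, and whether any optimizer is free of a threshold altogether.

Thresholds of this kind come from small-gain or Lyapunov estimates on the distance between the plan and the optimal plan [3]–[5]. A single iteration suffices if the sampling period is short enough or the coupling is weak [6]; see also [7] for fast sampling. The finite-time bound of [2] has no threshold, but it involves the path length of the suboptimal trajectory and so does not establish stability. If the plan is instead *shifted* and suitably extended, cost decrease can give stability with any number of iterations [8]–[10]. We claim no improvement over shifted schemes. Our subject is the unshifted warm start of [1]–[4], which preserves the optimal plan whenever the state is stationary, and for which cost decrease is not available.

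We compare the plan with a shifted plan, rather than with the optimal one. This leads to three contributions.

Firstly, for Schur stable plants and long horizons, the floor on $\ell_k$ can be replaced by a ceiling (Theorem 1). The result is global, and the required horizon does not depend on the schedule, the step size or the input set.

Secondly, we identify two updates that need no condition on the optimizer speed once the horizon is long enough (Theorem 2). One of them handles unstable plants with active constraints. Within a natural class of linear updates, these are the only two (Theorem 3).

Thirdly, we study diminishing horizons. With one proximal step per sample and a horizon equal to the remaining time, the incurred suboptimality is quadratic in the initial error and in the variation of the *optimal* input, with constants independent of the plant (Theorem 4). An example shows that shortening the horizon too far can destabilize a globally stable loop.

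Several tools are borrowed. Comparison with a shortened problem appears in the analysis of real-time iterations [11]. The geometric decay of tail costs follows relaxed dynamic programming [12], and treating a stable plant as nearly stationary is the idea of low-gain integral control [13]. The Toeplitz structure of the Hessian is used in [14].

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_Q^2=x^\top Qx$. The extreme eigenvalues of a symmetric matrix $H$ are $\lambda^\pm(H)$. The letters $c,C$ denote positive constants that may change from line to line and never depend on the horizon.

## II. Problem Formulation and Preliminaries

Consider the system $x_{k+1}=Ax_k+Bu_k$, with $x_k\in\mathbb R^n$ and $u_k\in\mathcal U\subseteq\mathbb R^m$. The following holds throughout.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $Q\succ0$ and $R\succ0$. The set $\mathcal U$ is closed and convex, and $0\in\mathcal U$.

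For a state $x$ and a plan $\nu=(\nu_0,\dots,\nu_{N-1})$, let $\xi_i=\xi_i(x,\nu)$ be the predicted states, with $\xi_0=x$. The cost is
$$J_N(x,\nu)=\|\xi_N\|_P^2+\sum_{i=0}^{N-1}\big(\|\xi_i\|_Q^2+\|\nu_i\|_R^2\big)=x^\top Wx+2\nu^\top Gx+\nu^\top H\nu .$$
Here $P\succ0$ solves the algebraic Riccati equation. With $\Lambda=R+B^\top PB$ and $K=\Lambda^{-1}B^\top PA$, this means
$$\|\xi\|_Q^2+\|u\|_R^2+\|A\xi+Bu\|_P^2=\|\xi\|_P^2+\|u+K\xi\|_\Lambda^2. \tag{1}$$
We write $H_N,G_N$ when the horizon matters. The minimum of $J_N(x,\cdot)$ over $\mathcal U^N$ is $V_N(x)$, attained at $\mu^\star_N(x)$.

Let $g(x,\nu)=H\nu+Gx$, and let $\Pi$ be the projection onto $\mathcal U^N$. For $\alpha>0$, the projected gradient and proximal operators are
$$\mathcal T(x,y)=\Pi[y-\alpha g(x,y)],\qquad \mathcal P(x,y)=\arg\min_{\nu\in\mathcal U^N}J_N(x,\nu)+\alpha^{-1}\|\nu-y\|^2 .$$
Since $g$ is half the gradient, the step size of [1] corresponds to $\alpha_N:=2/(\lambda^+(H_N)+\lambda^-(H_N))$. With $S\nu=\nu_0$, the scheme of [1] is
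$$z_k=\mathcal T^{\ell_k}(x_k,z_{k-1}),\qquad x_{k+1}=Ax_k+BSz_k, \tag{2}$$
where $\mathcal T^{\ell}$ denotes $\ell\ge0$ iterations at a fixed state. The incurred suboptimality over $T$ samples is
$$\mathcal R=J_T(x_0,\boldsymbol u)-J_T(x_0,\boldsymbol u^\star),$$
where $\boldsymbol u$ and $\boldsymbol u^\star$ are the inputs applied by the suboptimal scheme and by optimal MPC.

Set $\lambda:=\lambda^-(R)$. Define the shift and the tail costs by
$$\sigma\nu=(\nu_1,\dots,\nu_{N-1},0),\qquad E_j(x,\nu)=J_{N-j}\big(\xi_j,(\nu_j,\dots,\nu_{N-1})\big).$$
Then $E_N=\|\xi_N\|_P^2$ and $E_j-E_{j+1}=\|\xi_j\|_Q^2+\|\nu_j\|_R^2$. We use three elementary properties.

**(P1)** $H\succeq\lambda I$ and $J_N(x,\nu)\ge c\|(x,\nu)\|^2$. If $A$ is Schur stable, then also $J_N(x,\nu)\le C\|(x,\nu)\|^2$, so $H_N$ and $G_N$ are bounded uniformly in $N$.

**(P2)** The blocks $\nu_j,\dots,\nu_{N-1}$ enter $J_N$ only through $E_j$. Hence $H_{N-j}$ is a principal submatrix of $H_N$. Moreover, the tail of $\mathcal T(x,y)$ is the horizon-$(N-j)$ gradient step from the tail of $y$, at the state $\xi_j(x,y)$. The tail of $\nu=\mathcal P(x,y)$ is the horizon-$(N-j)$ proximal step from the tail of $y$, at the state $\xi_j(x,\nu)$.

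**(P3)** The plan $\nu=\mathcal P(x,y)$ is characterized by $\nu=\Pi[y-\alpha g(x,\nu)]$. Adding two optimality conditions shows that $d=\mathcal P(x,y)-\mathcal P(x,y')$ satisfies
$$\|d\|_H^2+\alpha^{-1}\|d\|^2\le\alpha^{-1}\langle y-y',d\rangle. \tag{3}$$
In particular, $\mathcal P(x,\cdot)$ is Lipschitz with constant $1/(1+\alpha\lambda)$.

## III. Closed-Loop Properties

### A. Shifted Plans

Advancing the plant and shifting the plan also shifts the gradient, up to an error at the end of the horizon. We measure this error by $\varepsilon(x,\nu):=\|K\xi_N\|_\Lambda$, and note that $\varepsilon^2\le CE_N$.

**Lemma 1.** *Let $x^+=Ax+B\nu_0$ and $\varepsilon=\varepsilon(x,\nu)$. Then*
$$J_N(x^+,\sigma\nu)=J_N(x,\nu)-\|x\|_Q^2-\|\nu_0\|_R^2+\varepsilon^2,\qquad g(x^+,\sigma\nu)=\sigma g(x,\nu)+q,$$
*where $|\langle q,w\rangle|\le\varepsilon\|w\|_H$ for all $w$. If $A$ is Schur stable, then*
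$$\|\mathcal T(x^+,\sigma\nu)-\sigma\mathcal T(x,\nu)\|\le C\alpha\varepsilon. \tag{4}$$

*Proof.* By (1), every plan $w$ satisfies
$$J_N(x^+,w)=J_{N-1}\big(x^+,(w_0,\dots,w_{N-2})\big)+\|w_{N-1}+K\xi_{N-1}(x^+,w)\|_\Lambda^2 .$$
At $w=\sigma\nu$, the first term has value $E_1(x,\nu)$ and half-gradient $\sigma g(x,\nu)$. The second has value $\varepsilon^2$, and its half-gradient $q$ satisfies
$$|\langle q,w\rangle|\le\varepsilon\,\|w_{N-1}+K\xi_{N-1}(0,w)\|_\Lambda\le\varepsilon J_N(0,w)^{1/2}=\varepsilon\|w\|_H .$$
Inequality (4) follows from (P1), because $\Pi$ is nonexpansive and commutes with $\sigma$. ∎

### B. Scheduled Gradient Iterations

The next theorem concerns the unmodified scheme (2).

**Theorem 1.** *Let $A$ be Schur stable. There are $N_0,\delta,c,C>0$, depending only on $(A,B,Q,R)$, with the following property. Let $N\ge N_0$ and $0<\alpha\le\alpha_N$, and suppose that*
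$$\alpha\Big(\ell_k-1+\sum_{i<k}\|A^{k-i}\|\,\ell_i\Big)\le\delta\qquad\text{whenever }\ell_k\ge1. \tag{5}$$
*Then, for all $x_0\in\mathbb R^n$, $z_{-1}\in\mathcal U^N$ and $k\ge0$, the dynamics (2) satisfy*
$$\|(x_k,z_{k-1})\|^2\le C\exp\Big(-c\alpha\sum_{i<k}\ell_i\Big)\|(x_0,z_{-1})\|^2. \tag{6}$$

*Proof.* Take $\delta\le1$. The step size and (P2) give $\alpha\lambda\le1$ and $\|I-\alpha H_j\|\le1-\alpha\lambda$ for $j\le N$. Also $\alpha\ell_k\le\delta+\alpha\le C$.

Number all iterations consecutively by $t=0,1,\dots$. Iteration $t$ occurs at sample $k(t)$. It maps $y_t=(x_{k(t)},\nu^t)$ to $\nu^{t+1}=\mathcal T(y_t)$, where $\nu^0=z_{-1}$. Fix a finite number $M$ of iterations, and write
$$[a]=\alpha\sum_{t<M}a_t,\qquad Y=[\|y\|^2],\qquad r=\|(x_0,z_{-1})\|.$$
If nonnegative sequences satisfy $a_{t+1}\le(1-\alpha\lambda)a_t+\alpha b_t$, then convexity and summation give
$$a_{t+1}^2\le(1-\alpha\lambda)a_t^2+\alpha b_t^2/\lambda,\qquad [a^2]\le Ca_0^2+C[b^2]. \tag{7}$$

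*Step 1: tails.* By (P1) and (P2), for $j<N$,
$$\|\sigma^j\nu^{t+1}\|\le(1-\alpha\lambda)\|\sigma^j\nu^t\|+C\alpha\|\xi_j(y_t)\|. \tag{8}$$
We also have $E_j\le C(\|\xi_j\|^2+\|\sigma^j\nu\|^2)$ and $\|\xi_j\|^2\le C(E_j-E_{j+1})$. Hence (7) gives, for a constant $\Gamma>1$,
$$[E_j]\le\Gamma\big([E_j]-[E_{j+1}]\big)+Cr^2 .$$
With $\theta=1-1/\Gamma$, induction on $j$ yields
$$[E_j]\le C\theta^jY+Cr^2,\qquad 0\le j\le N. \tag{9}$$

*Step 2: plant velocity.* Let $f(x,\nu)=(A-I)x+BS\nu$ and $f_t=f(y_t)$. A plant step multiplies $f$ by $A$. Iteration $t$ changes $f$ by $BS(\nu^{t+1}-\nu^t)$, whose norm is at most $C\alpha\|y_t\|$ because $\nu^t\in\mathcal U^N$. Therefore
$$\|f_t\|\le C\|A^{k(t)}\|r+C\sum_{t'<t}\alpha\|A^{k(t)-k(t')}\|\,\|y_{t'}\| .$$
The kernel in this sum has row sums at most $\delta$, by (5). Its column sums are at most $\sup_k\alpha\ell_k\sum_i\|A^i\|\le C$. The Cauchy–Schwarz inequality gives
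$$[\|f\|^2]\le Cr^2+C\delta Y. \tag{10}$$

*Step 3: increments of the plan.* Let $\Delta_t=\nu^t-\sigma\nu^t$. Applying (4) with $x^+=x_{k(t)}+f_t$,
$$\begin{aligned}\|\Delta_{t+1}\|&\le\|\mathcal T(x_{k(t)},\nu^t)-\mathcal T(x^+,\sigma\nu^t)\|+C\alpha\varepsilon(y_t)\\&\le(1-\alpha\lambda)\|\Delta_t\|+C\alpha\big(\|f_t\|+\varepsilon(y_t)\big).\end{aligned}$$
Combining (7), (10) and (9) with $j=N$,
$$[\|\Delta\|^2]\le Cr^2+C(\delta+\theta^N)Y .$$

*Step 4: closing the loop.* For $1\le j\le N$, telescoping gives $\|\nu^t\|\le j\|\Delta_t\|+\|\sigma^j\nu^t\|$, and $\|\sigma^j\nu^t\|^2\le CE_j(y_t)$. Since $I-A$ is invertible, $\|x_{k(t)}\|\le C(\|\nu^t\|+\|f_t\|)$. Thus
$$Y\le Cj^2r^2+C\big(\theta^j+j^2(\delta+\theta^N)\big)Y .$$
Choose $j$, and then $\delta$ and $N_0\ge j$, so that the last coefficient is at most $1/2$. Then $Y\le C_1r^2$ for every $M$. By (7) and (8) with $j=0$, all plans have norm at most $Cr$. The same holds for all states, since $A$ is Schur stable.

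*Step 5: decay.* Deleting the iterations before $t$ preserves (5), so Step 4 can be restarted at $y_t$. Hence $Y_t:=\alpha\sum_{t'\ge t}\|y_{t'}\|^2\le C_1\|y_t\|^2$. Since $Y_{t+1}=Y_t-\alpha\|y_t\|^2$, we obtain $Y_t\le C_1e^{-\alpha t/C_1}r^2$.

Restarting also gives $\|(x_k,z_{k-1})\|^2\le C\|y_t\|^2$ for every $t<t_k:=\sum_{i<k}\ell_i$. If $t_k\ge\lceil1/\alpha\rceil$, averaging over the last $\lceil1/\alpha\rceil$ such indices gives
$$\|(x_k,z_{k-1})\|^2\le CY_{t_k-\lceil1/\alpha\rceil},$$
which implies (6). Otherwise $\alpha t_k\le1$, and (6) follows from Step 4. ∎

**Remark 1.** Every bounded schedule satisfies (5) if $\alpha$ is small enough. With the step $\alpha_N$ of [1], so does every schedule $\ell_k\in\{0,1\}$ whose iterations are sufficiently far apart. In both cases, $\sum_k\ell_k=\infty$ suffices for global asymptotic stability, even if the average budget is zero.

### C. Synchronous Updates

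For $\ell_k=1$, scheme (2) evaluates the gradient at the new state and the old plan. We now take both from the same instant. With $s_k=(x_k,z_k)$ and $x_{k+1}=Ax_k+BSz_k$, consider
$$z_{k+1}=\Pi[z_k-\alpha g(s_k)]=\mathcal T(x_k,z_k), \tag{E}$$
$$z_{k+1}=\Pi[z_k-\alpha g(s_{k+1})]=\mathcal P(x_{k+1},z_k). \tag{I}$$

**Assumption 2.** For (E), $A$ is Schur stable and $0<\alpha<2/\sup_N\lambda^+(H_N)$. For (I), $\alpha>0$ is arbitrary.

Assumption 2 holds throughout this subsection, and constants may now depend on $\alpha$. Write $\mathcal J_k=J_N(s_k)$, $\varepsilon_k=\varepsilon(s_k)$ and $v_k=z_{k+1}-\sigma z_k$. The vector $v_k$ is the revision of the plan between two samples. The next lemma shows that it contracts, and that the plant enters only through the end of the horizon.

**Lemma 2.** *There are $\eta\in(0,1)$ and $C_1\ge1$ such that $\mathcal J_{k+1}\le C_1\mathcal J_k$ and*
$$\|v_{k+1}\|\le\eta\|v_k\|+C(\varepsilon_k+\varepsilon_{k+1}), \tag{11}$$
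$$\mathcal J_{k+1}\le\mathcal J_k-\|x_k\|_Q^2+\varepsilon_k^2+C\mathcal J_k^{1/2}\|v_k\|. \tag{12}$$

*Proof.* For (E), the first claim follows from (P1). For (I), it follows from Lemma 1 and
$$\mathcal J_{k+1}\le J_N(x_{k+1},\sigma z_k)+\alpha^{-1}\|\sigma z_k-z_k\|^2 .$$

For (E), we have $v_{k+1}=\mathcal T(x_{k+1},z_{k+1})-\sigma\mathcal T(x_k,z_k)$. Then (11) follows from (4) and $\sup_N\|I-\alpha H_N\|<1$.

For (I), apply $\sigma$ to the update equation. Lemma 1 and (P3) give $\sigma z_{k+1}=\mathcal P(x_{k+2},\sigma z_k+\alpha q)$, with $q$ evaluated at $s_{k+1}$. By (3),
$$\|v_{k+1}\|_H^2+\alpha^{-1}\|v_{k+1}\|^2\le\alpha^{-1}\|v_k\|\|v_{k+1}\|+\varepsilon_{k+1}\|v_{k+1}\|_H .$$
The left side is at least $(\lambda+\alpha^{-1})\|v_{k+1}\|^2$. Dividing by its square root gives (11) with $\eta=1/(1+\alpha\lambda)$.

Finally, convexity gives $\mathcal J_{k+1}\le J_N(x_{k+1},\sigma z_k)+2\langle g(s_{k+1}),v_k\rangle$. For (E), $\|g(s_{k+1})\|\le C\mathcal J_k^{1/2}$. For (I), the optimality condition tested at $\sigma z_k$ gives
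$$\langle g(s_{k+1}),v_k\rangle\le\alpha^{-1}\|z_{k+1}-z_k\|\|v_k\|\le C\mathcal J_k^{1/2}\|v_k\| .$$
Lemma 1 now yields (12). ∎

We next control the error at the end of the horizon. Constants that depend on a cost level $L$ carry the subscript $L$.

**Lemma 3.** *Suppose $\mathcal J_k\le L$ for $k\le M$, where either $L<\infty$ and $0\in\operatorname{int}\mathcal U$, or $L=\infty$ and $A$ is Schur stable. Let $Y=\sum_{k\le M}\mathcal J_k$. Then*
$$Y\le C_L\Big(\mathcal J_0+\sum_{k\le M}\|x_k\|^2\Big). \tag{13}$$
*Moreover, there are $\theta_L\in(0,1)$ and numbers $e_k\ge0$ such that, for $k\le M$,*
$$\varepsilon_k\le C\eta^{k/2}\mathcal J_0^{1/2}+e_k,\qquad\sum_{k\le M}e_k^2\le C\theta_L^NY. \tag{14}$$
*The constants $C$ and $\eta<1$ do not depend on $L$.*

*Proof.* We construct $F_j^k\ge0$ satisfying
$$c\mathcal J_k\le F_0^k\le C\mathcal J_k,\qquad F_N^k\ge c\varepsilon_k^2,\qquad F_j^k-F_{j+1}^k\ge c\|\xi_j(s_k)\|^2,$$
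together with
$$F_j^k\le\eta F_j^{k-1}+C_L\|\xi_j(s_k)\|^2,\qquad 1\le k\le M,\quad j<N. \tag{15}$$
The first three properties are immediate for both definitions below, so only (15) needs checking.

For (E), let $F_j^k=c'E_j(s_k)+\|\sigma^jz_{k+1}\|^2$. By (P2), for some $\eta'<1$,
$$\|\sigma^jz_{k+1}\|^2\le\eta'\|\sigma^jz_k\|^2+C\|\xi_j(s_k)\|^2 .$$
Since $E_j(s_k)\le C(\|\xi_j(s_k)\|^2+\|\sigma^jz_k\|^2)$, a small $c'>0$ gives (15).

For (I), let $F_j^k=E_j(s_k)+\alpha^{-1}\|\sigma^jz_k\|^2$. Work at horizon $N-j$, with the norm $|(\xi,\nu)|^2=J_{N-j}(\xi,\nu)+\alpha^{-1}\|\nu\|^2$. By (P2), the tail of $z_k$ is $\mathcal P(\xi,y)$, where $\xi=\xi_j(s_k)$ and $y$ is the tail of $z_{k-1}$. Comparison with the optimal plan gives
$$|(\xi,\mathcal P(\xi,0))|^2\le\big(1+1/(\alpha\lambda)\big)V_{N-j}(\xi). \tag{16}$$
Let $d=\mathcal P(\xi,y)-\mathcal P(\xi,0)$ and $\eta=1/(1+\alpha\lambda)$. By (3) and $F_j^{k-1}\ge(\lambda+\alpha^{-1})\|y\|^2$, we have $|(0,d)|\le\eta(F_j^{k-1})^{1/2}$. The triangle inequality and convexity give
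$$F_j^k\le\eta F_j^{k-1}+CV_{N-j}(\xi).$$
It remains to show $V_{N-j}(\xi)\le C_L\|\xi\|^2$. For Schur stable $A$, this is (P1). Otherwise, the feedback $-K\xi$ is admissible for all time from a fixed ball around the origin, on which $V_{N-j}(\xi)=\|\xi\|_P^2$. Outside that ball, use $V_{N-j}(\xi)\le\mathcal J_k\le L$. This proves (15).

Summing (15) with $j=0$ gives (13). Also, (15) implies, for some $\Gamma=\Gamma_L>1$,
$$F_{j+1}^k\le(1-1/\Gamma)F_j^k+(\eta/\Gamma)F_j^{k-1}.$$
The array $\eta^kF_0^0$ satisfies this relation with equality. Hence $X_j^k=\max\{F_j^k-\eta^kF_0^0,0\}$ satisfies it too, and $X_j^0=0$. Summing over $k$ and iterating in $j$,
$$\sum_{k\le M}X_N^k\le\theta_L^N\sum_{k\le M}F_0^k,\qquad\theta_L=1-(1-\eta)/\Gamma .$$
This is (14), with $e_k=C(X_N^k)^{1/2}$. ∎

The two lemmas combine to give exponential stability, uniformly in the horizon.

**Theorem 2.** *Let Assumption 2 hold. In each of the following cases there are $N_0$, $C$ and $\beta\in(0,1)$ such that*
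$$J_N(s_k)\le C\beta^kJ_N(s_0)\qquad\text{for all }N\ge N_0,\ k\ge0 .$$

1. *$A$ is Schur stable, the update is (E) or (I), and $s_0\in\mathbb R^n\times\mathcal U^N$ is arbitrary.*
2. *$0\in\operatorname{int}\mathcal U$, the update is (I), and $s_0\in\mathbb R^n\times\mathcal U^N$ satisfies $J_N(s_0)\le r$. Here $r>0$ is arbitrary, and the constants depend on $r$ and $\mathcal U$.*

*Proof.* Take the larger of the two values of $\eta$ in Lemmas 2 and 3. Suppose $\mathcal J_k\le L$ for $k\le M$, and let
$$\Omega=\max_{i\le M}\Big(\mathcal J_i+\sum_{k<i}\|x_k\|_Q^2\Big).$$
By (13), $Y\le C_L\Omega$. By (11), (14) and $\|v_0\|^2\le C\mathcal J_0$, there are $e'_k\ge0$ with
$$\|v_k\|\le C(k+1)\eta^{k/2}\mathcal J_0^{1/2}+e_k',\qquad\sum_{k<M}(e_k')^2\le C\theta_L^NY .$$
Sum (12), using $\mathcal J_k\le\Omega$ for the first part of this bound and Cauchy–Schwarz for the second. We obtain
$$\Omega\le C\mathcal J_0+C(\Omega\mathcal J_0)^{1/2}+C_L\theta_L^{N/2}\Omega .$$
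For $N\ge N_0(L)$, the last coefficient is at most $1/2$. Then $\Omega\le C_0\mathcal J_0$, where $C_0\ge1$ *does not depend on $L$*.

In case 1, take $L=\infty$. In case 2, take $L=C_0C_1r$. Then $\mathcal J_{M+1}\le C_1\Omega\le L$, so by induction $\mathcal J_k\le L$ for all $k$. In both cases the estimate can be restarted at any time, which gives $\sum_{i\ge k}\mathcal J_i\le C_L\mathcal J_k$. These tail sums therefore decay geometrically, and the claim follows. ∎

**Remark 2.** For the cold start $z_0=\mathcal P(x_0,0)$, inequality (16) bounds $J_N(s_0)$ by a multiple of $V_N(x_0)$. By (1), $V_N$ is at most the constrained infinite-horizon value. If $0\in\operatorname{int}\mathcal U$, that value is convex and finite on the open set of states that admissible inputs can steer asymptotically to the origin. Case 2 thus covers every compact subset of this set, even when the contraction factor $1/(1+\alpha\lambda)$ is arbitrarily close to one.

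### D. A Converse

When the constraints are inactive, many optimizers restarted from $z_{k-1}$ take the form
$$z_k=p(H)z_{k-1}-(I-p(H))H^{-1}Gx_{k-d},\qquad x_{k+1}=Ax_k+BSz_k, \tag{17}$$
where $d\ge0$ is an integer delay. For $\ell$ gradient steps, $p(h)=(1-\alpha h)^\ell$. For $\ell$ proximal steps, $p(h)=(1+\alpha h)^{-\ell}$. Accelerated methods restarted at each sample give other polynomials.

**Theorem 3.** *Let $0<a<b$. Let $p$ be a real rational function without poles in $[0,b]$, with $p(0)=1$ and $|p|<1$ on $[a,b]$.*

1. *Suppose $(p,d)$ is $(1-\alpha h,\,1)$ or $((1+\alpha h)^{-1},\,0)$ for some $\alpha>0$. Then, for every Schur stable plant whose Hessians all have spectrum in $[a,b]$, system (17) is exponentially stable for all large $N$.*
2. *For every other pair $(p,d)$, there are a single-input plant with nilpotent $A$ and weights $Q,R\succ0$ such that (17) has an exponentially growing solution for all large $N$. Its Hessians have spectrum in $[a,b]$, with $\lambda^-(H_N)\to a$ and $\lambda^+(H_N)\to b$. The conclusion persists if $p$ is replaced by functions $p_N$ converging to $p$ uniformly on $[a,b]$.*

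Part 1 is Theorem 2 with $\mathcal U=\mathbb R^m$. Part 2 is proved in the Appendix. Taking $p_N=(1-\alpha_Nh)^\ell$ and $d=0$ shows that condition (5) cannot be dropped from Theorem 1, for any constant count $\ell\ge1$ and any condition number bound greater than one.

## IV. Finite-Time Analysis

Since $\mathcal R\le J_T(x_0,\boldsymbol u)$, summing the stability bounds gives a counterpart of [1, Theorem 4] below the threshold.

**Corollary 1.** *Under the hypotheses of Theorem 1,*
$$\mathcal R\le C\|(x_0,z_{-1})\|^2\sum_{k=0}^{T}\exp\Big(-c\alpha\sum_{i<k}\ell_i\Big).$$
*Under the hypotheses of Theorem 2, $\mathcal R\le CJ_N(s_0)$ for every $T$.*

## V. Diminishing Horizons

The Dim-SuMPC algorithm of [1] shortens the horizon after certified waiting times. Under the hypotheses of Theorem 1, no waiting is needed as long as the horizon stays at least $N_0$. Indeed, deleting the last blocks of a plan does not increase its norm, and the step size bounds used in the proof hold for all shorter horizons. After $i$ reductions at arbitrary times, (6) therefore holds with $C^{i+1}$ in place of $C$.

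If the horizon diminishes by one at every sample, the error $\varepsilon$ disappears altogether. Let $\pi$ delete the last block of a plan, and let $\hat\sigma$ delete the first. Given an initial guess $y\in\mathcal U^T$, consider
$$z_0=\mathcal P(x_0,y),\qquad z_k=\mathcal P(x_k,\pi z_{k-1}),\quad 1\le k<T, \tag{18}$$
with horizon $T-k$ at time $k$ and $u_k=Sz_k$.

**Theorem 4.** *Let $\mu=\mu_T^\star(x_0)$ and $\eta=1/(1+\alpha\lambda)$, and set*
$$e=\|y-\mu\|,\qquad D^2=\sum_{i=0}^{T-2}\|\mu_{i+1}-\mu_i\|^2 .$$
*For every problem satisfying Assumption 1, every $\alpha>0$, every $T$ and every $x_0$, scheme (18) satisfies*
$$\|\boldsymbol u-\mu\|\le\eta e+\frac{\eta}{1-\eta}(D+2e), \tag{19}$$
$$\mathcal R\le J_T(x_0,\boldsymbol u)-V_T(x_0)\le\frac1\alpha\Big(e^2+\frac{2\eta}{(1-\eta)^2}(D+2e)^2\Big). \tag{20}$$

*Proof.* Let $v_k=z_{k+1}-\hat\sigma z_k$, $\Delta_k=(\pi-\hat\sigma)z_k$ and $\bar D=D+2e$. Since $\mathcal P(x_0,\mu)=\mu$, we have $\|z_0-\mu\|\le\eta e$. Hence $\|\Delta_0\|\le\bar D$ and $\|\pi z_0-\hat\sigma y\|\le\bar D$.

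By (P2), $\hat\sigma z_0=\mathcal P(x_1,\hat\sigma y)$ and $\hat\sigma z_{k+1}=\mathcal P(x_{k+2},\pi\hat\sigma z_k)$. Property (P3) then gives $\|v_0\|\le\eta\bar D$ and $\|v_{k+1}\|\le\eta\|v_k\|$. Therefore
$$\Sigma:=\sum_k\|v_k\|\le\frac{\eta}{1-\eta}\bar D .$$
The vector $\boldsymbol u-z_0$ is the sum of the $v_k$, each padded with leading zeros. This proves (19).

By convexity and the optimality condition for $z_{k+1}$,
$$J_{T-k-1}(x_{k+1},z_{k+1})-J_{T-k-1}(x_{k+1},\hat\sigma z_k)\le\frac2\alpha\langle\Delta_k-v_k,v_k\rangle\le\frac2\alpha\|\Delta_k\|\|v_k\| .$$
The left sides sum to $J_T(x_0,\boldsymbol u)-J_T(x_0,z_0)$. Since $\Delta_{k+1}=\hat\sigma\Delta_k+(\pi-\hat\sigma)v_k$, we have $\|\Delta_k\|\le\bar D+2\sum_{i<k}\|v_i\|$. The right sides thus sum to at most
$$\frac2\alpha(\bar D\Sigma+\Sigma^2)\le\frac{2\eta\bar D^2}{\alpha(1-\eta)^2}.$$
Finally, $J_T(x_0,z_0)\le V_T(x_0)+e^2/\alpha$ and $V_T(x_0)\le J_T(x_0,\boldsymbol u^\star)$, which gives (20). ∎

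The bound of [2] applies to more general policies, but it is linear in the path length of the suboptimal trajectory and requires incremental stability of the benchmark. For scheme (18), bound (20) is quadratic, involves only the optimal input and the initial guess, and requires no stability property.

## VI. Examples

**A short horizon can destabilize.** Let $B=I$, $R=I/50$, $0\in\operatorname{int}\mathcal U$, and
$$A=\begin{bmatrix}0&5\\0&0\end{bmatrix},\qquad P=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad Q=P-A^\top(P^{-1}+R^{-1})^{-1}A .$$
Then $Q\succeq P-A^\top RA\succ0$, and $P$ solves the Riccati equation. Use scheme (2) with step $\alpha_N$ and schedule $1,0,1,0,\dots$. Since $A^2=0$, the left side of (5) vanishes. The loop is therefore globally exponentially stable for all $N\ge N_0$.

For $N=1$, we have $H=R+P$ and $G=PA$. At every even $k\ge2$, the state is $x_k=(I+A)z_{k-1}$. Near the origin, this gives
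$$z_k=\big(I-\alpha_1(R+P+PA)\big)z_{k-2}.$$
The matrix has trace $2+0.96\,\alpha_1>2$, so the origin is unstable. Reducing the horizon, which is one of the stabilizing mechanisms studied in [4], has the opposite effect here.

**The constant in (19) is sharp.** Take a scalar plant with $A\in(0,1)$, $Q=R=1$, $\mathcal U=\mathbb R$ and $y=\mu$. Let $B\to0$ with $Bx_0\neq0$ fixed. In the limit, $H=I$, the input $\mu_k$ is proportional to $A^k$, and $u_k=\eta u_{k-1}+(1-\eta)\mu_k$ with $u_0=\mu_0$.

Thus $\boldsymbol u-\mu$ is the convolution of the increments $\mu_{k-1}-\mu_k$ with $(\eta,\eta^2,\dots)$. Letting $T\to\infty$ and then $A\to1$ gives $\|\boldsymbol u-\mu\|/D\to\eta/(1-\eta)$. The coefficient of $D$ in (19) is therefore optimal. The same example attains the last inequality in (20) up to the factor $2/(1-\eta)$.

## VII. Conclusions

For Schur stable plants and long horizons, time-distributed MPC is globally stable under any schedule that respects a ceiling and never stops iterating. Evaluating the gradient at a state and a plan from the same instant removes the ceiling, and the proximal version extends semiglobally to unstable plants. No other update of the form (17) works for all stable plants.

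We have not optimized the required horizon. In Theorem 2 it depends on the step size, and a proximal step is itself a quadratic program, so no reduction in total computation is claimed. The sharp constant in (20) remains open.

## Appendix: Proof of Theorem 3, Part 2

*Step 1: a characteristic function.* Let $\Phi$ be an even measurable function on $[-\pi,\pi]$ with values in $[a,b]$ and Fourier coefficients $\hat\Phi_i$. Let $T_\Phi=(\hat\Phi_{i-j})_{i,j\ge0}$ be its Toeplitz operator, so that $aI\preceq T_\Phi\preceq bI$. For $|\zeta|>1$, define
$$\gamma_\Phi(\zeta)=\Big(\sum_{j\ge1}\hat\Phi_{i+j}\zeta^{-j}\Big)_{i\ge0},\qquad\varphi_\zeta(h)=\frac{\zeta^{1-d}(1-p(h))}{h(\zeta-p(h))},$$
$$\chi_\Phi(\zeta)=1+S\varphi_\zeta(T_\Phi)\gamma_\Phi(\zeta).$$
The function $\chi_\Phi$ is analytic and tends to $1$ at infinity.

If symbols with values in $[a,b]$ converge in measure, their multiplication operators converge strongly. Their characteristic functions then converge locally uniformly. Every $\Phi$ is such a limit of even trigonometric polynomials with minimum $a$ and maximum $b$: set $\Phi$ equal to $a$ and $b$ on short intervals, take Fejér means, and rescale affinely. By Hurwitz's theorem, if some $\chi_\Phi$ has a zero in $|\zeta|>1$, the same holds for such a polynomial.

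*Step 2: realization.* Let $\Phi$ be such a polynomial, of degree less than $n$. By the Fejér–Riesz theorem,
$$\Phi(\omega)-a/2=\Big|\sum_{j=1}^n\kappa_je^{\mathrm ij\omega}\Big|^2$$
for some $\kappa\in\mathbb R^n$. Take the shift register $x_k=(u_{k-1},\dots,u_{k-n})$, with $R=a/(2n+2)$ and $Q=\kappa\kappa^\top+RI$. Its infinite-horizon cost has Hessian $T_\Phi$, and its cross term satisfies $G_\infty(\zeta I-A)^{-1}B=\gamma_\Phi(\zeta)$.

The cost $J_N$ is obtained by minimizing this cost over $\nu_N,\nu_{N+1},\dots$. Hence $H_N^{-1}$ is the leading section of $T_\Phi^{-1}$, and $H_N^{-1}G_N$ is the truncation of $T_\Phi^{-1}G_\infty$. Since $T_\Phi$ has spectrum $[a,b]$, the claims on the eigenvalues of $H_N$ follow.

Substituting $(x_k,z_k)=\zeta^k(x,z)$ with $Sz=1$ shows that (17) has a growing solution whenever
$$\chi_N(\zeta):=1+S\varphi_\zeta(H_N)G_N(\zeta I-A)^{-1}B$$
vanishes at some $|\zeta|>1$. The operators $H_N^{-1}\oplus a^{-1}I$ converge strongly to $T_\Phi^{-1}$, so $\chi_N\to\chi_\Phi$ locally uniformly. This remains true with $p_N$ in place of $p$. By Hurwitz's theorem and Step 1, it suffices to find one measurable $\Phi$ for which $\chi_\Phi$ has a zero.

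*Step 3: Wiener–Hopf factorization.* For nonreal $h$, we claim that
$$1+S(T_\Phi-h)^{-1}\gamma_\Phi(\zeta)=\exp\int_0^\pi\log(\Phi(\omega)-h)\,k_\zeta(\omega)\,d\omega, \tag{21}$$
where $k_\zeta(\omega)=\pi^{-1}\sum_{j\ge1}\zeta^{-j}\cos j\omega$. By approximation, we may assume that $\Phi$ is a polynomial. Let $L=\log(\Phi-h)$ and $f(w)=\exp\sum_{j\ge1}\hat L_jw^j$. Then
$$\Phi(\omega)-h=e^{\hat L_0}f(e^{\mathrm i\omega})f(e^{-\mathrm i\omega}),$$
and both $f$ and $1/f$ have summable Taylor coefficients.

Put $u_i=\zeta^i$ for $i<0$, and define $u_i$ for $i\ge0$ by the convolution equations $(f*u)_i=0$. Then $u$ is summable. By the factorization, $(\hat\Phi*u)_i=hu_i$ for $i\ge0$, which means $(u_i)_{i\ge0}=-(T_\Phi-h)^{-1}\gamma_\Phi(\zeta)$. The equation at $i=0$ gives $1-u_0=f(1/\zeta)$, which is (21).

*Step 4: a sum of exponentials.* Let $l\ge1$ be the degree of $p$. If $\zeta$ is nonreal and is not a critical value of $p$, then $p(h)=\zeta$ has $l$ simple nonreal roots $h_j$. No two are conjugate, since $p(\bar h_j)=\bar\zeta$. Partial fractions give $\varphi_\zeta(h)=\sum_jc_j/(h-h_j)$, with all $c_j\ne0$. By (21),
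$$\chi_\Phi(\zeta)=c_0+\sum_{j=1}^lc_je^{w_j},\qquad w_j=\int_0^\pi\log(\Phi-h_j)\,k_\zeta\,d\omega, \tag{22}$$
where
$$c_0=1-\sum_{j=1}^lc_j=1-\zeta^{1-d}\lim_{h\to\infty}\frac{1-p(h)}{\zeta-p(h)} .$$
As a function of $\zeta$, the coefficient $c_0$ vanishes identically only if $p(\infty)=\infty$ and $d=1$, or $p(\infty)=0$ and $d=0$. For $l=1$, the hypotheses on $p$ make these exactly the two cases of part 1.

In every other case, choose a noncritical value $\zeta_0=e^{\mathrm i\omega_0}$ with $0<\omega_0<\pi$, and with $c_0(\zeta_0)\ne0$ if $l=1$. For $\zeta$ near $\zeta_0$, the equation $c_0+\sum_jc_je^{w_j}=0$ then has a bounded solution $w^\star(\zeta)\in\mathbb C^l$. To obtain it, fix $w_2,\dots,w_l$ so that $c_0+\sum_{j\ge2}c_je^{w_j}\ne0$ at $\zeta_0$, and solve for $w_1$.

*Step 5: attaining the exponents.* Let $\mathcal W_\zeta\subset\mathbb C^l$ be the set of vectors $w$ in (22), as $\Phi$ varies. Lyapunov's convexity theorem states that an atomless finite-dimensional vector measure has convex range. Applied to the difference of the integrands for two symbols, it shows that $\mathcal W_\zeta$ is convex.

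Suppose that $w^\star(\zeta)\notin\mathcal W_\zeta$ along a sequence $\zeta=\varrho\zeta_0$ with $\varrho\downarrow1$. By separation, there are unit vectors $y(\zeta)\in\mathbb C^l$ such that
$$\sup_{w\in\mathcal W_\zeta}\operatorname{Re}\sum_jy_j(\zeta)w_j\le C. \tag{23}$$
Passing to a subsequence, let $y(\zeta)\to y(\zeta_0)$, a unit vector. Put $\Psi_\zeta(h)=\sum_jy_j(\zeta)\log(h-h_j(\zeta))$.

The derivative of $\operatorname{Im}\Psi_{\zeta_0}$ on $[a,b]$ is a nonzero rational function, because the $2l$ points $h_j,\bar h_j$ are distinct. Hence $\operatorname{Im}\Psi_{\zeta_0}(h')\ne\operatorname{Im}\Psi_{\zeta_0}(h'')$ for some $h',h''\in[a,b]$.

At each $\omega$, choose $\Phi(\omega)\in\{h',h''\}$ to maximize $\operatorname{Re}[k_\zeta(\omega)\Psi_\zeta(\Phi(\omega))]$. Since $\int_0^\pi k_\zeta\,d\omega=0$, the supremum in (23) is at least
$$\frac12\int_0^\pi\Big|\operatorname{Re}\big[k_\zeta(\omega)\big(\Psi_\zeta(h')-\Psi_\zeta(h'')\big)\big]\Big|\,d\omega .$$
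For $\omega\ne\omega_0$,
$$k_\zeta(\omega)\to-\frac1{2\pi}-\frac{\mathrm i}{4\pi}\Big(\cot\frac{\omega_0-\omega}2+\cot\frac{\omega_0+\omega}2\Big).$$
The imaginary part of this limit is not integrable near $\omega_0$. By Fatou's lemma, the integral tends to infinity, contradicting (23). Hence $w^\star(\zeta)\in\mathcal W_\zeta$ for some $|\zeta|>1$, and the corresponding symbol satisfies $\chi_\Phi(\zeta)=0$. ∎

## References

[1] A. Karapetyan, E. C. Balta, A. Iannelli, J. Lygeros, "On the finite-time behavior of suboptimal linear model predictive control," *IEEE CDC*, 2023. arXiv:2305.10085.

[2] A. Karapetyan, E. C. Balta, A. Iannelli, J. Lygeros, "Closed-loop finite-time analysis of suboptimal online control," arXiv:2312.05607.

[3] D. Liao-McPherson, M. Nicotra, I. Kolmanovsky, "Time distributed optimization for model predictive control: Stability, robustness, and constraint satisfaction," arXiv:1903.02605.

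[4] D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, M. Nicotra, "An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization," arXiv:2009.12294.

[5] A. Zanelli, Q. Tran-Dinh, M. Diehl, "A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control," *Automatica*, 2021.

[6] Y. Chen, F. Bullo, E. Dall'Anese, "Sampled-data systems: Stability, contractivity and single-iteration suboptimal MPC," arXiv:2505.18336.

[7] S. Di Gregorio, G. Carnevale, G. Notarstefano, "Suboptimal and reduced-order MPC via timescale separation," arXiv:2606.24641.

[8] P. Scokaert, D. Mayne, J. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Automatic Control*, 1999.

[9] C. Feller, C. Ebenbauer, "A stabilizing iteration scheme for model predictive control based on relaxed barrier functions," arXiv:1603.04605.

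[10] R. Van Parys, G. Pipeleers, "Real-time proximal gradient method for linear MPC," *European Control Conference*, 2018.

[11] M. Diehl, R. Findeisen, F. Allgöwer, H. G. Bock, J. Schlöder, "Nominal stability of the real-time iteration scheme for nonlinear model predictive control," *IEE Proc. Control Theory and Applications*, 2005.

[12] L. Grüne, A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Automatic Control*, 2008.

[13] E. J. Davison, "Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem," *IEEE Trans. Automatic Control*, 1976.

[14] I. McInerney, E. C. Kerrigan, G. A. Constantinides, "Horizon-independent preconditioner design for linear predictive control," arXiv:2010.08572.
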